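# Which Generators Are Relaxed Wasserstein Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed Wasserstein (RW) divergence is optimal transport whose cost is the Bregman divergence of a freely chosen convex function $\phi$. We ask how much this freedom allows: given a generator $g$ from $k$ latent dimensions to $\mathbb R^d$, is there a $\phi$ for which $g$ is an optimal transport map from its own noise? The answer has two sharp thresholds. If $d\ge 3k+1$, a generic smooth generator is optimal for a smooth, strongly convex $\phi$. If $d\le 3k$, optimal generators are nowhere dense in the uniform norm. Locally, a generic analytic generator is optimal near almost every point if $d\ge 2k-2$, and near no point if $d\le 2k-3$.

The threshold $3k+1$ persists for ReLU networks with enough active units, still with a smooth $\phi$. For Gaussian random generators it becomes a zero–one law.

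## 1 Introduction

**Generators as transport maps.** A generator turns noise $Z\in\mathbb R^k$ into a sample $g(Z)\in\mathbb R^d$, where $k<d$. Many generators produce the same law, and optimal transport is one way to single out a particular one. The noise is placed in $\mathbb R^d$ by an embedding $\iota$, and the coupling $(\iota(Z),g(Z))$ is required to be optimal [16]. For the quadratic cost and $\iota(z)=(z,0)$, the first $k$ coordinates of $g$ must then form the gradient of a convex function. When $k\ge2$, a typical generator fails this test however large $d$ is.

**RW divergence.** Guo, Hong, Lin and Yang [11] replace the quadratic cost by the Bregman divergence of an arbitrary smooth, strictly convex $\phi$. They stress the flexibility of this family and leave the selection of $\phi$ open. Their continuity proof couples two generators by feeding them the same noise, and uses this coupling only as an upper bound. This suggests a way to measure the flexibility: determine when the shared-noise coupling is exactly optimal for some $\phi$.

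**Earlier work.** For a fixed $\phi$, optimal maps are described in [7, 12]. They are compositions of two gradients of convex functions. In the linear case these are products of two positive definite matrices, a classical subject [4]. On a closed manifold, every diffeomorphism isotopic to the identity is a finite composition of quadratic optimal maps [1], but this does not say when two factors suffice. Pairs satisfying $\nabla u(X)=\nabla\phi(Y)$ also arise in risk sharing, where their weak closure is described through efficiency for the concave order [5]. We know of no earlier dimension threshold for Bregman optimality.

The result closest to ours is due to Puthawala, Lassas, Dokmanić and de Hoop [14]. They use Whitney's projection argument [20] to show that, for $d\ge3k+1$, embedded latent sets can be obtained from a linear embedding by a diffeomorphism of $\mathbb R^d$. Our sufficient condition comes from the same count. We show that the diffeomorphism can be a single RW-optimal map, and that for such maps the count cannot be improved.

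**Our work.** We address three questions.

- When is a generic generator optimal for some RW divergence?
- When is it at least locally optimal?
- Does the global answer survive for piecewise linear and random generators?

For $\iota(z)=(z,0)$, the first two are answered as follows.

| Range | Generic generator, locally | Globally |
|---|---|---|
| $d\le 2k-3$ | optimal near no point | optimal generators are nowhere dense in the uniform norm |
| $2k-2\le d\le 3k$ | optimal near almost every point (assuming analyticity if $d=2k-2$) | optimal generators are nowhere dense in the uniform norm |
| $d\ge 3k+1$ | optimal near every point | a generic generator is optimal |

The global statements are Theorems 3.3 and 3.5. The lower bound rests on an obstruction made of $k$ pairs of points. The local statements, Theorems 3.7 and 3.8, hold for every embedding $\iota$, so they also cover the coupling of a generator with a curved data manifold. Theorems 4.1 and 4.2 answer the third question.

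**Open question.** When $d=2k-2$, we do not know whether analyticity can be weakened to smoothness. For curved $\iota$, our global bound is sharp in the worst case, but we do not determine the threshold of each individual $\iota$.

**Organization of the paper.** Section 2 fixes notation and lists the results we cite. Section 3 proves the two thresholds. Section 4 treats ReLU networks and random generators, and Section 5 concludes.

## 2 Background

### 2.1 Notations

Throughout, $1\le k<d$. The latent space $\mathcal Z$ is the closed unit ball of $\mathbb R^k$, and the law of $Z$ has support $\mathcal Z$. The Euclidean norm is $|\cdot|$. A map on $\mathcal Z$ is smooth (analytic) if it has a $C^\infty$ (real analytic) extension to a neighborhood.

A *generator* is a continuous map $g:\mathcal Z\to\mathbb R^d$. The *reference* is a fixed smooth embedding $\iota:\mathcal Z\to\mathbb R^d$, and the *standard reference* is $\iota(z)=(z,0)$. We write $\chi$ for a smooth, compactly supported function equal to $1$ on the unit ball of the space in question.

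Following [17], a property holds for a *generic* smooth (analytic) generator if there is an $N$ with the following property. For every smooth (analytic) $g$, the property holds for $g+P$, for Lebesgue-almost every polynomial map $P$ of degree at most $N$.

### 2.2 Relaxed Wasserstein Divergence

**Definition 2.1** ([11]). *For a smooth, strictly convex $\phi:\mathbb R^d\to\mathbb R$, set*

$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_{\pi}\int D_\phi\,d\pi,$$

*where $\pi$ ranges over the couplings of $\mathbb P$ and $\mathbb Q$.*

For an invertible affine map $A$ we have $D_{\phi\circ A}(x,y)=D_\phi(Ax,Ay)$. We may therefore change affine coordinates in $\mathbb R^d$. In particular, every linear reference reduces to the standard one.

### 2.3 Classical Results

We use the following facts.

- **Cyclical monotonicity.** For a continuous cost $c$ and compactly supported marginals, a coupling is optimal if and only if its support is $c$-cyclically monotone [19, Theorem 5.10]. A bounded subset of $\mathbb R^d\times\mathbb R^d$ is cyclically monotone if and only if it lies in the graph of $\partial u$ for a convex $u$ [15, Theorem 24.8]. The function constructed there is a supremum of affine functions with bounded slopes, so it is finite everywhere.
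- **Null images.** A smooth map from a manifold of dimension less than $q$ into $\mathbb R^q$ has a null image. So does a Lipschitz map from $\mathbb R^{q-1}$ into $\mathbb R^q$.
- **Pole placement** [18]. Let $T_0\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{q\times d}$. If $C$ annihilates no complex eigenvector of $T_0$, then every real monic polynomial of degree $d$ is the characteristic polynomial of $T_0+GC$ for some real $G$.
- **Cauchy–Kovalevskaya** [8]. A square first-order linear system with analytic coefficients and right-hand side has a local analytic solution that vanishes on a given noncharacteristic hyperplane.

## 3 RW-Optimal Generators

**Definition 3.1.** *Let $U\subseteq\mathcal Z$ be a closed ball, and condition $Z$ to lie in $U$. A generator $g$ is RW-optimal on $U$ if, for some smooth and strictly convex $\phi$, the law of $(\iota(Z),g(Z))$ attains $W_{D_\phi}$ between its two marginals. When $U=\mathcal Z$, we call $g$ RW-optimal.*

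The first lemma is a pointwise form of the decomposition in [11, Lemma 3.4]; see also [7, 12]. It shows that the law of $Z$ plays no role.

**Lemma 3.1.** (*Optimality criterion*) *Let $\phi$ be convex and differentiable, and put $\xi=\nabla\phi\circ g$. The coupling in Definition 3.1 is optimal for $D_\phi$ if and only if there is a convex $u:\mathbb R^d\to\mathbb R$ with*

$$\xi(z)\in\partial u(\iota(z))\quad\text{for all }z\in U.\tag{1}$$

*Proof.* The cost $D_\phi(x,y)$ is continuous. It differs from $-\langle x,\nabla\phi(y)\rangle$ by a function of $x$ plus a function of $y$. Hence the support $\{(\iota(z),g(z)):z\in U\}$ is $D_\phi$-cyclically monotone exactly when $\{(\iota(z),\xi(z)):z\in U\}$ is cyclically monotone. $\square$

Suppose now that $\iota$ takes values in $\mathbb R^n\times\{0\}$. Write $\iota=(x,0)$ and $g=(f,h)$ according to the splitting $\mathbb R^n\times\mathbb R^{d-n}$. The next lemma lets $\phi$ use the coordinates $h$ to correct the coordinates $f$. The idea of weighting one block of coordinates heavily also underlies [6].

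**Lemma 3.2.** (*Construction of the cost*) *Suppose that $\sigma(h(z))=x(z)-f(z)$ on $\mathcal Z$ for some smooth $\sigma:\mathbb R^{d-n}\to\mathbb R^n$. Then $g$ is RW-optimal. The function $\phi$ can be taken strongly convex and quadratic outside a compact set, and the optimal coupling is unique.*

*Proof.* We may assume that $\sigma$ has compact support. For $(s,t)\in\mathbb R^n\times\mathbb R^{d-n}$, set

$$\Psi(s,t)=\chi(s/R)\,\langle\sigma(t),s\rangle,\qquad \phi(s,t)=\tfrac12|s|^2+\Psi(s,t)+\tfrac\Lambda2|t|^2 .$$

The second derivatives of $s\mapsto\chi(s/R)s$ are $O(1/R)$. Fix $R>\max|f|$ so large that $\|\nabla_s^2\Psi\|\le\frac12$. Since $\Psi$ has compact support, $\|\nabla^2\Psi\|\le C$ for some $C$. The Hessian of $\phi$ in the direction $(v,w)$ is therefore at least

$$\tfrac12|v|^2-2C|v||w|+(\Lambda-C)|w|^2\ \ge\ \tfrac14|v|^2+(\Lambda-C-4C^2)|w|^2 .$$

So $\phi$ is strongly convex for large $\Lambda$. Moreover,

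$$\nabla_s\phi(g(z))=f(z)+\sigma(h(z))=x(z).\tag{2}$$

By (2), $g$ is injective. Every coupling of the two marginals is thus the law of $(\iota(Z),g(Z'))$, with $Z'$ distributed as $Z$. Again by (2), its cost equals $-\mathbb E\langle x(Z),x(Z')\rangle$ up to a constant, and hence equals $\frac12\mathbb E|x(Z)-x(Z')|^2$ up to a constant. This is minimal exactly when $Z=Z'$ almost surely. $\square$

**Theorem 3.3.** (*Global optimality*) *Let $n$ be the dimension of the affine span of $\iota(\mathcal Z)$, and let $d\ge n+2k+1$. For every smooth $g$ and almost every $M\in\mathbb R^{d\times k}$, the generator $g(z)+Mz$ satisfies the conclusions of Lemma 3.2. So do all smooth generators sufficiently $C^1$-close to it. For the standard reference, the condition is $d\ge3k+1$.*

*Proof.* Choose coordinates as above, and put $q=d-n\ge2k+1$. We apply Whitney's argument to $h_M(z)=h(z)+M'z$, where $M'$ consists of the last $q$ rows of $M$. This map fails to be an embedding only if

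$$M'(z-z')=h(z')-h(z)\ \text{ for some }z\ne z',\qquad\text{or}\qquad M'v=-Dh(z)v\ \text{ for some }z\text{ and }v\ne0 .$$

Each condition imposes $q$ independent linear equations on $M'$. The triples $(z,z',M')$, respectively $(z,v,M')$, that satisfy it form a manifold of dimension $2k+qk-q<qk$. The bad matrices therefore form a null set.

If $h_M$ is an embedding, every smooth function of $z$ can be written as a smooth function of $h_M(z)$, so Lemma 3.2 applies. Finally, embeddings of $\mathcal Z$ form a $C^1$-open set. $\square$

**Remark 1.** These generators extend to optimal maps of the whole space. Write $\nabla\phi(g(z))=(x(z),\zeta(x(z)))$ with $\zeta$ smooth and compactly supported, and put

$$u(s,t)=\tfrac12|s|^2+\chi(t/r)\langle\zeta(s),t\rangle+\tfrac{\Lambda'}2|t|^2 .$$

The $s$-Hessian of the middle term is $O(r)$. Taking $r$ small and then $\Lambda'$ large makes $u$ strongly convex, and $\nabla u\circ\iota=\nabla\phi\circ g$. Thus $g=T\circ\iota$ for the diffeomorphism $T=(\nabla\phi)^{-1}\circ\nabla u$, which is $D_\phi$-optimal for every compactly supported source.

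We turn to sharpness. The obvious obstruction to optimality is a reversed pair, meaning $g(z)-g(z')=-\lambda(\iota(z)-\iota(z'))$ with $\lambda>0$. These are $d$ equations in $2k+1$ unknowns, so reversed pairs generically disappear once $d\ge2k+2$. Reaching $3k$ requires pairs that are only approximately reversed. The next lemma shows that one such pair in each coordinate direction is enough.

**Lemma 3.4.** (*Stable monotonicity*) *Let $a:\mathbb R^n\to\mathbb R$ be convex and let $\kappa=3\sqrt n$. For $j=1,\dots,n$, suppose that*

$$|z_j^\pm\mp\kappa e_j|\le\tfrac12,\qquad |v_j-\kappa e_j|\le\tfrac12,\qquad \eta_j^\pm\in\partial a(z_j^\pm).$$

*Then $\langle\eta_j^+-\eta_j^-,v_j\rangle\ge0$ for at least one $j$.*

*Proof.* Subtracting an affine function, we may assume $a\ge0=a(0)$. Let $\mu$ be the maximum of $a$ on the unit ball, attained at $w_0$. If $\eta\in\partial a(z)$, then $\mu\ge a(z)+\langle\eta,w-z\rangle$ for all $|w|\le1$. Maximizing over $w$ gives

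$$\langle\eta,z\rangle\ge|\eta|+a(z)-\mu .$$

Since $|z_j^\pm\mp v_j|\le1$, it follows that $\pm\langle\eta_j^\pm,v_j\rangle\ge a(z_j^\pm)-\mu$. Adding the two inequalities,

$$\langle\eta_j^+-\eta_j^-,v_j\rangle\ \ge\ a(z_j^+)+a(z_j^-)-2\mu .\tag{3}$$

Every unit vector has inner product at least $3-\frac12$ with one of the points $z_j^\pm$. Their convex hull therefore contains the ball of radius $2$. By convexity,

$$\max_{j,\pm}a(z_j^\pm)\ge a(2w_0)\ge2a(w_0)=2\mu .$$

As $a\ge0$, the right side of (3) is nonnegative for the maximizing $j$. $\square$

**Theorem 3.5.** (*Sharpness of the global threshold*) *Let $\iota$ be standard and let $d\le3k$. Then RW-optimal generators are nowhere dense in $C(\mathcal Z,\mathbb R^d)$. This remains true if $\phi$ is only required to be differentiable and strictly convex.*

*Proof.* Put $q=d-k\le2k$ and $\kappa=3\sqrt k$. Let $U_*\subset\mathbb R^k$ be the closed ball of radius $\kappa+1$ about the origin. Write the projection of $\mathbb R^k\times\mathbb R^k$ onto its first $q$ coordinates as $(w^+,w^-)\mapsto S_+w^++S_-w^-$. Choose a continuous $h_*:\mathbb R^k\to\mathbb R^q$ such that

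$$h_*(\pm\kappa e_j+w)=\pm S_\pm w\qquad\text{for }|w|\le\tfrac14,\quad j=1,\dots,k.$$

This is possible because the $2k$ balls involved are disjoint. Set $g_*(z)=(-z,h_*(z))$.

Say that $g$ *contains a copy of $g_*$* if there are $z_0,y_0$ and $r,\lambda>0$ such that $z_0+rU_*\subseteq\mathcal Z$ and

$$\tilde g(z)=\frac{g(z_0+rz)-y_0}{\lambda}\qquad\text{satisfies}\qquad \max_{U_*}|\tilde g-g_*|<\tfrac18 .\tag{4}$$

Such generators form an open set. They are also dense. Given $g$, replace it on $rU_*$ by $g(0)+\lambda g_*(\cdot/r)$, and interpolate between the two maps on $2rU_*$ with a cutoff. The change is uniformly small when $r$ and $\lambda$ are small.

It remains to show that (4) rules out optimality. Write $\tilde g=(\tilde f,\tilde h)$ and fix $j$. For $t\in\mathbb R^q$ with $|t|\le\frac14$, pad $t$ with zeros to obtain $(w^+,w^-)\in\mathbb R^{2k}$, and define

$$F(t)=\tilde h(\kappa e_j+w^+)-\tilde h(-\kappa e_j+w^-).$$

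With $h_*$ in place of $\tilde h$, this expression equals $t$. Hence $|t-F(t)|\le\frac14$. Brouwer's theorem gives a fixed point of $t\mapsto t-F(t)$, which is a zero of $F$.

We obtain points $z_j^\pm$ within $\frac14$ of $\pm\kappa e_j$ such that $\tilde h(z_j^+)=\tilde h(z_j^-)$. Since $|\tilde f(z)+z|<\frac18$,

$$\tilde g(z_j^+)-\tilde g(z_j^-)=(-2v_j,0),\qquad\text{where }|v_j-\kappa e_j|\le\tfrac38 .\tag{5}$$

Suppose that $g$ is optimal for $\phi$, and take $u$ from Lemma 3.1. Let $\eta_j^\pm$ consist of the first $k$ coordinates of $\nabla\phi(g(z_0+rz_j^\pm))$. By (1), $\eta_j^\pm\in\partial a(z_j^\pm)$ for the convex function $a(z)=u(z_0+rz,0)/r$. Strict monotonicity of $\nabla\phi$ and (5) give $\langle\eta_j^+-\eta_j^-,v_j\rangle<0$ for every $j$. This contradicts Lemma 3.4. $\square$

**Remark 2.** The bound $n+2k+1$ cannot be improved for any $n$. Take a reference $\iota=(x,0)$ that sends $2n$ interior points to the points $\pm3\sqrt n\,e_j$ of $\mathbb R^n$, and suppose $d\le n+2k$. Use $g_*=(-x,h_*)$, with $h_*$ prescribed as above on small balls around these interior points. The same proof shows that no generator uniformly close to $g_*$ is RW-optimal.

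We next study the local problem, where the obstruction is integrability. We need a local convex extension lemma; see [9] for global results in the same spirit.

**Lemma 3.6.** (*Local extension*) *Let $y$, $\xi$ and $b$ be smooth near $0\in\mathbb R^k$, with values in $\mathbb R^d$, $\mathbb R^d$ and $\mathbb R$. Suppose that $y$ is an immersion, $Dy^\top\xi=\nabla b$, $\xi(0)=0$, and $\nabla^2b(0)$ is positive definite. Then $\nabla\phi\circ y=\xi$ near $0$ for some smooth, strongly convex $\phi:\mathbb R^d\to\mathbb R$.*

*Proof.* Choose a matrix $V\in\mathbb R^{d\times(d-k)}$ such that $(z,t)\mapsto y(z)+Vt$ is a local diffeomorphism at the origin. Define

$$\Psi(y(z)+Vt)=b(z)+\langle\xi(z),Vt\rangle+\Lambda|t|^2 .$$

Differentiating in $z$ and in $t$ at $t=0$ gives $\nabla\Psi(y(z))=\xi(z)$.

For large $\Lambda$, the Hessian at the origin in the coordinates $(z,t)$ is positive definite. The origin is a critical point, so $\nabla^2\Psi(y(0))$ is positive definite as well. Let $Q$ be the quadratic Taylor polynomial of $\Psi$ at $y(0)$, and put

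$$\phi=Q+\chi\big((\cdot-y(0))/r\big)\,(\Psi-Q).$$

Then $\nabla^2\phi=\nabla^2Q+O(r)$ uniformly, so any sufficiently small $r$ works. $\square$

The next two theorems follow the pattern of the local theory of isometric embeddings [10]. Cauchy–Kovalevskaya gives existence in the critical dimension, and a count of Taylor coefficients gives nonexistence below it.

**Theorem 3.7.** (*Local optimality*) *Suppose either that $d\ge2k-1$ and $g$ is smooth, or that $d=2k-2$ and both $g$ and $\iota$ are analytic. For almost every $M\in\mathbb R^{d\times k}$, the generator $g(z)+Mz$ is RW-optimal on some ball around Lebesgue-almost every point of $\mathcal Z$.*

*Proof.* Call an interior point *regular* if the derivatives $J_0=D\iota$ and $J_1=Dg$ at that point satisfy:

1. $J_1-\lambda J_0$ is injective on $\mathbb C^k$ for every $\lambda\in\mathbb C$;
2. the matrix $(J_0,J_1)$ has rank $\min(d,2k)$.

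For fixed $J_0$, both conditions hold for almost every $J_1$. To see this, choose coordinates in which $J_0=\binom I0$ and $J_1=\binom{F_1}{F_2}$. Condition 2 says that $F_2$ has full rank. Condition 1 holds whenever $c,cF_1,\dots,cF_1^{k-1}$ are independent, where $c$ is the first row of $F_2$. Each requirement fails only on a proper algebraic set.

By Fubini's theorem, almost every point is regular for almost every $M$. It therefore suffices to prove that a generator is RW-optimal near each regular point. We translate that point to $0$.

*Step 1: the linearized problem.* Choose $T_0$ with $T_0J_0=J_1$, and choose $C$ with kernel equal to the range of $J_0$. By condition 1, pole placement applies. It gives $T=T_0+GC$ with distinct positive eigenvalues, and $TJ_0=J_1$.

Write $T=S\Delta S^{-1}$ with $\Delta$ diagonal. The matrices $H=S^{-\top}S^{-1}$ and $K=HT=S^{-\top}\Delta S^{-1}$ are positive definite, and $HJ_1=KJ_0=:E$. Hence

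$$A=E^\top J_0=J_0^\top KJ_0,\qquad B=E^\top J_1=J_1^\top HJ_1$$

are positive definite, and

$$J_0X=J_1Y\quad\Longrightarrow\quad AX=BY.\tag{6}$$

*Step 2: the compatibility equations.* Put $m=\max(2k-d,0)\le2$. Near $0$, the solutions $(X,Y)$ of $D\iota(z)X=Dg(z)Y$ form a space of dimension $m$. Choose a smooth basis $(X_i(z),Y_i(z))$, analytic if $m=2$. The $X_i$ are independent, and so are the $Y_i$, because both derivatives are injective. We look for functions $a,b$ with

$$\langle X_i,\nabla a\rangle=\langle Y_i,\nabla b\rangle,\qquad i=1,\dots,m.\tag{7}$$

Substituting $a=\frac12z^\top Az+\tilde a$ and $b=\frac12z^\top Bz+\tilde b$ gives

$$\langle X_i,\nabla\tilde a\rangle-\langle Y_i,\nabla\tilde b\rangle=\rho_i,\qquad \rho_i(z)=\langle BY_i(z)-AX_i(z),z\rangle .\tag{8}$$

By (6), $\rho_i=O(|z|^2)$.

If $m=0$, take $\tilde a=\tilde b=0$. If $m=1$, take $\tilde a=0$ and integrate (8) along the flow of $Y_1$, with $\tilde b=0$ on a transversal hyperplane through $0$.

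If $m=2$, the hyperplane $\nu^\perp$ is characteristic at $0$ exactly when

$$\langle\nu,X_1\rangle\langle\nu,Y_2\rangle=\langle\nu,X_2\rangle\langle\nu,Y_1\rangle .$$

If this held for all $\nu$, unique factorization would give $Y_i(0)=\lambda X_i(0)$ for a common $\lambda\ne0$. Then $J_0X_1(0)=\lambda J_1X_1(0)$, contrary to condition 1. So a noncharacteristic hyperplane exists, and Cauchy–Kovalevskaya solves (8) with $\tilde a=\tilde b=0$ on it.

In the last two cases the unknowns vanish on a hyperplane, and (8) expresses their normal derivatives linearly through their tangential derivatives and the $\rho_i$. On the hyperplane, the normal derivatives are therefore $O(|z|^2)$. Thus all first derivatives vanish at $0$, as do all second derivatives that involve a tangential direction. Differentiating (8) once in the normal direction shows that the remaining second derivatives vanish too. In every case,

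$$\nabla a(0)=\nabla b(0)=0,\qquad\nabla^2a(0)=A,\qquad\nabla^2b(0)=B .$$

*Step 3: the convex functions.* Equations (7) say that $(\nabla a,\nabla b)$ is orthogonal to the kernel of the matrix $(D\iota,Dg)$. It therefore lies in the range of the transpose. The rank is constant near $0$, so the pseudoinverse gives a smooth $\xi$ with

$$\xi(0)=0,\qquad D\iota^\top\xi=\nabla a,\qquad Dg^\top\xi=\nabla b .$$

Two applications of Lemma 3.6 give smooth, strongly convex $u$ and $\phi$ with $\nabla u\circ\iota=\xi=\nabla\phi\circ g$ near $0$. Lemma 3.1 completes the proof. $\square$

**Theorem 3.8.** (*Sharpness of the local threshold*) *Let $d\le2k-3$ and let $\iota$ be any reference. Then a generic smooth generator is RW-optimal on no ball. The same holds for a generic analytic generator.*

*Proof.* The ratio $\binom{N+k+2}{k}/\binom{N+k}{k}$ tends to $1$ as $N\to\infty$. Fix $N\ge1$ such that

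$$k+(d-1)\binom{N+k+2}{k}<d\binom{N+k}{k}.\tag{9}$$

The right side is the dimension of the space of polynomial maps $P$ of degree at most $N$.

Fix a smooth $g$ and write $G=g+P$. By Fubini's theorem, after discarding a null set of $P$ we may assume that $DG$ is injective almost everywhere.

Suppose that $G$ is optimal for $\phi$ on some ball, and take $u$ from Lemma 3.1. On a smaller ball $G$ is injective, and hence so is the smooth map $\xi=\nabla\phi\circ G$. By the constant rank theorem, $D\xi$ has rank $k$ at some interior point $z$ of that ball.

Put $a=u\circ\iota$ and $c=\langle\xi,G\rangle-\phi\circ G$. For $w,w'$ near $z$, condition (1) gives

$$\langle\xi(w),\iota(w')-\iota(w)\rangle\le a(w')-a(w)\le\langle\xi(w'),\iota(w')-\iota(w)\rangle .$$

So $a$ is differentiable with $\nabla a=D\iota^\top\xi$, and in particular $a$ is smooth. Direct differentiation gives $\nabla c=D\xi^\top G$.

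Choose sets $S$ and $T$, each of $k$ coordinates, such that $D\iota_S(z)$ and $D\xi_T(z)$ are invertible. Near $z$,

$$\xi_S=(D\iota_S)^{-\top}\big(\nabla a-D\iota_{S^c}^\top\,\xi_{S^c}\big),\qquad G_T=(D\xi_T)^{-\top}\big(\nabla c-D\xi_{T^c}^\top\,G_{T^c}\big).\tag{10}$$

Thus $G$ is determined by the scalar functions $a$, $c$ and the components of $\xi_{S^c}$ and $G_{T^c}$. There are $2(d-k+1)\le d-1$ of them.

More precisely, (10) expresses the Taylor coefficients of $G$ at $z$ up to order $N$ as smooth functions of $z$ and of the Taylor coefficients of these scalar functions up to order $N+2$. The polynomial $P=G-g$ is in turn a smooth function of $z$ and of the coefficients of $G$ up to order $N$.

Hence $P$ lies in the image of one of finitely many smooth maps, indexed by $(S,T)$ and depending only on $g$ and $\iota$. Each is defined on an open set whose dimension is at most the left side of (9). These images are null. $\square$

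## 4 Results for Generator Networks

In this section the reference is standard, and $h$ denotes the last $d-k$ coordinates of the generator.

### 4.1 ReLU Networks

The experiments in [11] include ReLU networks, which are not smooth. Consider

$$y_0=z,\qquad y_l=(A_ly_{l-1}+\beta_l)_+\quad(1\le l\le L),\qquad g=A_{L+1}y_L+\beta_{L+1}.$$

A hidden unit is *active* at $z$ if its input is positive, and *critical* if its input is zero. Generic projections were used to obtain injective ReLU networks in [13]. We need more than injectivity, since $\sigma$ in Lemma 3.2 must be smooth across the creases of the network.

**Theorem 4.1.** (*ReLU generators*) *Let $d\ge3k+1$. For almost every choice of weights and biases, the following holds. If every hidden layer has at least $2k+1$ active units at every $z\in\mathcal Z$, then $g$ is RW-optimal for a smooth, strongly convex $\phi$.*

*For $d\le3k$, this statement fails on a nonempty open set of parameters of some architecture.*

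*Proof.* We first show that, for almost all parameters, at most $k$ units are critical at any point. Fix the weights, a set $S$ of $k+1$ hidden units, and the biases outside $S$. If all units of $S$ are critical at $z$, their outputs vanish. Running the network with these outputs set to zero then expresses the biases in $S$ as a Lipschitz function of $z$. Those biases therefore lie in a null subset of $\mathbb R^{k+1}$.

Fix the first $l$ layers, with at most $k$ critical units at every point. Near a point $z_0$, each noncritical unit either vanishes or equals its input. So $y_l$ is locally an affine function of $z$ and of the outputs of at most $k$ critical units. Consequently, for $z$ near $z_0$,

$$y_l(z)-y_l(z_0)\in V_l(z_0),$$

where $V_l(z_0)$ is a subspace of dimension at most $2k$. It depends only on the signs of the inputs at $z_0$, so finitely many such subspaces occur.

Since $y_l$ has finitely many affine pieces, all differences $y_l(z)-y_l(z')$ also lie in a finite union of subspaces, each of dimension at most $2k+1$. For almost every $A_{l+1}$, every submatrix of $2k+1$ rows is injective on each subspace of these two finite families. By Fubini's theorem, we may assume this for all $0\le l\le L$.

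Now impose the activity assumption. Let $l<L$, and choose $2k+1$ units of layer $l+1$ that are active at $z_0$. If $y_{l+1}(z)=y_{l+1}(z_0)$, these units have the same inputs at both points, so $y_l(z)=y_l(z_0)$. The units also remain active near $z_0$. Inverting their submatrix on $V_l(z_0)$ expresses $y_l$ locally as an affine function of $y_{l+1}$. Both arguments apply to the map from $y_L$ to $h$ as well, because $d-k\ge2k+1$.

It follows that $h$ is injective, and that near each $z_0$ both $z$ and $f(z)$ are affine functions of $h(z)$. By compactness, $h$ is a homeomorphism onto its image. Each point of $h(\mathcal Z)$ therefore has an open neighborhood $O$ and an affine map $\sigma_O$ such that

$$\sigma_O(h(z))=z-f(z)\quad\text{whenever }h(z)\in O.$$

A smooth partition of unity combines these maps into the $\sigma$ required by Lemma 3.2.

For $d\le3k$, universal approximation gives a network with one hidden layer that contains a copy of $g_*$. Add $2k+1$ units with large biases and zero outgoing weights. Both (4) and the activity assumption persist under small changes of the parameters. $\square$

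### 4.2 Random Generators

Let $G:\mathbb R^k\to\mathbb R^d$ be the centered Gaussian field with independent coordinates and covariance $e^{-|z-z'|^2/2}$. It is the infinite-width limit of a network with random Fourier features. Put $g_R(z)=G(Rz)$, so that $R$ controls how much the generator oscillates.

**Theorem 4.2.** (*Zero–one law*) *If $d\ge3k+1$, then almost surely $g_R$ is RW-optimal for every $R>0$. If $d\le3k$, then almost surely $g_R$ fails to be RW-optimal for all sufficiently large $R$.*

*Proof.* The field has the representation

$$G(z)=e^{-|z|^2/2}\sum_\alpha\gamma_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\tag{11}$$

where the $\gamma_\alpha$ are independent standard Gaussian vectors. Almost surely, the series and all its derivatives converge locally uniformly.

Suppose $d\ge3k+1$, and let $H$ consist of the last $d-k$ coordinates of $G$. A $C^1$ random field with more components than parameters and locally bounded one-point densities almost surely has no zero [3, Proposition 6.11]. Apply this to $H(z)-H(z')$ for $z\ne z'$, and to $DH(z)v$ for $v\ne0$. Both are nondegenerate Gaussian fields with $2k$ parameters and at least $2k+1$ components. So $H$ is almost surely an injective immersion, and Lemma 3.2 applies to every $g_R$.

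Suppose $d\le3k$. By (11) and the density of polynomials, the event $\max_{U_*}|G-g_*|<\frac18$ has positive probability. A continuous stationary Gaussian field whose covariance tends to zero is ergodic [2, Section 6.5]. Almost surely, therefore, some translate of $G$ satisfies this inequality. Then $g_R$ contains a copy of $g_*$ for all large $R$, and the proof of Theorem 3.5 shows that it is not RW-optimal. $\square$

## 5 Conclusion

The freedom to choose $\phi$ makes a generic generator optimal from its own noise exactly when $d\ge3k+1$. It makes a generic analytic generator locally optimal exactly when $d\ge2k-2$.

The first condition holds for latent dimensions up to $261$ on MNIST and up to $1023$ on CIFAR-10. In that range, being an optimal transport map for some RW divergence places no restriction on a generic smooth generator. If optimality is to single out a generator, $\phi$ must be fixed in advance or confined to a smaller class.
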